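\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tf}{\tilde f}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathrm{RR}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\para}[1]{\smallskip\par\noindent{\bf #1.}}

\title{Locally Private $k$-Means in One Round\\ at Every Privacy Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the additive error of $k$-means under local differential privacy depends on the number of users $n$, the dimension $d$ and the privacy parameter $\eps$. We give a one-round algorithm whose ratio is within $1+\alpha$ of any non-private ratio and whose additive error is
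\[
k^{O_\alpha(1)}\cdot \frac{d}{\ln\big(1+2\sinh(\eps/2)\sqrt{d/n}\big)}.
\]
For fixed $k\ge2$ and $\alpha$ this is optimal up to a constant factor, even among interactive algorithms. For $\eps\le1$ it removes the $\polylog(n)$ factors from earlier bounds. For larger $\eps$ it falls as $e^{-\eps/2}$ until it reaches order $d$, whereas earlier bounds fall as $1/\eps$. In high dimension we also show that the leading term grows as $k$ for small $\eps$, but essentially as $k^{3/2}$ for large $\eps$ and ratio near one. Finally, we obtain a single-message shuffle algorithm whose additive error does not depend on $n$.
\end{abstract}

\section{Introduction}

Statistics about people are increasingly gathered under differential privacy (DP) \cite{DMNS}. When no party can be trusted with the raw data, one turns to the \emph{local} model \cite{KLNRS}, in which users randomize their own reports. Its \emph{one-round} version, where each user reports once and is never contacted again, is the easiest to deploy.

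Clustering is a natural test of this model. In $k$-means, $n$ users hold points in the unit ball of $\R^d$, and we seek $k$ centers minimizing the sum of squared distances from the points to their nearest centers. A private algorithm must incur an additive error on top of its approximation ratio. The first local algorithms were interactive \cite{NS,KS,Ste}, and Stemmer \cite{Ste} proved that the error is $\Omega(\sqrt n)$.

Chang, Ghazi, Kumar and Manurangsi \cite{CGKM} showed that one round suffices to come within $1+\alpha$ of any non-private ratio. Their additive error, for $\eps=O(1)$, is $k^{O_\alpha(1)}\sqrt{nd}\polylog(n)/\eps$. Chaturvedi, Jones and Nguyen \cite{CJN} concurrently obtained a similar bound, and with four rounds and a larger constant ratio they brought the exponent of $k$ close to one. The strongest one-round bound we know of is $(k^{O_\alpha(1)}+k\sqrt d)\sqrt n\polylog(nd)/\eps$, as stated by Dupr\'e la Tour, Henzinger and Saulpic \cite[Table 1]{DHS}.

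All these bounds lose polylogarithmic factors, and they improve only in proportion to $1/\eps$. Yet large $\eps$ matters in practice: when reports are anonymized, a local parameter close to $\ln n$ still gives strong privacy \cite{EFMRTT,FMT}. What, then, is the true additive error as a function of $n$, $d$ and $\eps$, and can one round attain it?

\subsection{Our Contributions}

We show that the answer is governed by
\[
\tau(n,d,\eps):=\frac{d}{\ln\big(1+2\sinh(\eps/2)\sqrt{d/n}\big)}.
\]
An algorithm is a \emph{$(\gamma,\eta)$-approximation} if on every input, with probability at least $0.9$, its cost is at most $\gamma\opt+\eta$. As in \cite{CGKM}, we allow shared randomness. Throughout, $k\ge2$ and $\alpha\in(0,1]$. We fix a non-private polynomial-time algorithm $\cA$ for $k$-means with ratio $\kappa$; by \cite{ANSW} we may assume $\kappa\le7$.

\begin{theorem}\label{thm:main}
For every $0<\eps\le d+\ln n$, $k$-means has a one-round $\eps$-DP local algorithm that is a $\big(\kappa(1+\alpha),\,k^{O_\alpha(1)}\tau(n,d,\eps)\big)$-approximation. It takes time $\poly(n,d,k)$, and each user sends at most $2\eps+2$ bits.
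\end{theorem}

For $d\le n$ the bound has three regimes:
\[
\tau(n,d,\eps)\asymp
\begin{cases}
\sqrt{nd}/\eps & \eps\le1,\\
\sqrt{nd}\,e^{-\eps/2} & 1\le\eps\le1+\ln(n/d),\\
d/(\eps-\ln(n/d)) & \eps\ge1+\ln(n/d).
\end{cases}
\]
At $\eps=d+\ln n$ we have $\tau=O(1)$, and this guarantee remains valid for all larger $\eps$. Every regime is tight.

\begin{theorem}\label{thm:lb}
Let $k\le n/2$ and $0<\eps\le d+\ln n$. Every $\eps$-DP local $(\gamma,\eta)$-approximation, with any finite $\gamma$ and any number of rounds, has $\eta=\Omega\big(k^{-2/d}\min\{n,\,k\,\tau(n,d,\eps)\}\big)$.
\end{theorem}

Thus for fixed $k$ and $\alpha$ the optimal error is $\Theta(\min\{n,\tau\})$. In high dimension we can also control how the leading term depends on $k$.

\begin{theorem}\label{thm:highdim}
There is a polynomial-time one-round $\eps$-DP local algorithm with ratio $\kappa(1+\alpha)$ and additive error
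\[
\begin{cases}
O\big(k\sqrt{nd}/\eps\big)+k^{O_\alpha(1)}\sqrt n/\eps & \text{if }\eps\le1,\\[2pt]
O\big(k\min\{k,e^\eps\}^{1/2}\sqrt{nd/e^{\eps}}\big)+k^{O_\alpha(1)}e^{2\eps}(\sqrt n+d) & \text{if }\eps\ge1.
\end{cases}
\]
In both cases the constant in the first term is absolute.
\end{theorem}

For $\eps\le1$ and $d\ge k^{O_\alpha(1)}$, this matches Theorem~\ref{thm:lb} up to an absolute constant. For large $\eps$, one round forces an extra power of $\min\{k,e^\eps\}$.

\begin{theorem}\label{thm:lb1}
Let $\gamma\ge1$, $0<\beta<1/(2\gamma-1)$ and $\eps\ge1$. If $d$ and $n/d$ are large enough in terms of $k,\eps,\gamma,\beta$, then every one-round $\eps$-DP local $(\gamma,\eta)$-approximation has
$\eta=\Omega_{\gamma,\beta}\big(k\min\{k,e^\eps\}^{\beta/2}\sqrt{nd/e^\eps}\big)$.
\end{theorem}

Ignoring running time, we may take $\cA$ to be exact. Then for ratio $1+\alpha$ and $\eps\ge1+\ln k$, the best one-round coefficient of $\sqrt{nd/e^\eps}$ lies between $\Omega_\alpha(k^{3/2-\alpha})$ and $O(k^{3/2})$. With two rounds it drops to $\Theta(k)$ (Remark~\ref{rem:two}).

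The large-$\eps$ regime also yields a result in the shuffle model.

\begin{theorem}\label{thm:shuffle}
Let $\eps,\delta\in(0,1]$ and $n\ge64\ln(4/\delta)$. There is a polynomial-time $(\eps,\delta)$-DP shuffle algorithm in which each user sends a single message of $O(\log^2(nd))$ bits, with ratio $\kappa(1+\alpha)$ and additive error
\[
k^{O_\alpha(1)}\cdot\frac{d}{\ln\big(1+\eps\sqrt{d/\ln(4/\delta)}\big)}\ \le\ k^{O_\alpha(1)}\Big(d+\frac{\sqrt{d\ln(4/\delta)}}{\eps}\Big).
\]
Conversely, if $k\le n/2$ and $\delta\le0.01/n$, every single-message algorithm with finite ratio has additive error $\Omega(k^{-2/d}\min\{n,\,kd/\ln(2d)\})$.
\end{theorem}

For fixed $k$ and $\alpha$, the two bounds match once $d\ge\ln^2(4/\delta)/\eps^4$. The shuffle algorithm of \cite{CGKM} has error $k^{O_\alpha(1)}\sqrt d\polylog(nd/\delta)/\eps$, but sends polynomially many messages per user.

\para{Techniques}
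We keep the outline of \cite{CGKM}: project to low dimension, grow a tree of cells from noisy counts, and recover centers in $\R^d$ from noisy sums. That analysis charges each cell the worst-case error of a summation oracle, which cannot give our bounds. For large $\eps\le d$ this error is of order $\sqrt{nd/\eps}$ \cite{DR}, and with one shuffled message it is polynomial in $n$ \cite{BBGN,GGKPV}. We instead use an oracle whose variance on a cell with $f$ users is $O(f\tau+\tau^2)$, and we keep only cells on which the \emph{relative} error is small. The oracle combines local hashing \cite{WBLJ} with the random signs of \cite{BNST,CGKM}; see \cite{CG} for histograms at large $\eps$.

To avoid factors of $\log n$, we assign few users to deep levels of the tree. This makes the means of deep cells too noisy to estimate directly. Users therefore report sinusoids of their points at many frequencies, which lets the decoder halve its error repeatedly without asking anything new. Periodic measurements are familiar from \cite{RRe,Bou}, and refinement on the decoder's side was recently used for one-bit mean estimation \cite{Miao,LS}.

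\para{Organization}
Section~\ref{sec:prelim} collects our tools. Section~\ref{sec:tree} builds the tree, and Section~\ref{sec:lift} proves Theorem~\ref{thm:main}. Section~\ref{sec:pca} proves Theorem~\ref{thm:highdim}, Section~\ref{sec:lb} proves the lower bounds, and Section~\ref{sec:conc} lists open questions. The shuffle model is treated in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\Pi_U$ for the orthogonal projection onto a subspace $U$. User $u\in[n]$ holds $x_u\in\R^d$ with $\|x_u\|\le1$, and $X=(x_1,\dots,x_n)$. Running times count operations on real numbers.

\subsection{$k$-Means and Dimensionality Reduction}

For a set $C$ of centers, $\cost_X(C):=\sum_u\dist(x_u,C)^2$. Its minimum over $|C|\le k$ is $\opt$. For a partition $\phi:[n]\to[k]$, $\cost_X(\phi)$ is the sum of squared distances from the points to the means of their parts.

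\begin{theorem}[{\cite[Theorem 1.3]{MMR}}]\label{thm:mmr}
For $\zeta\in(0,1/4)$ there is $d'=O(\zeta^{-2}\log(k/\zeta))$ with the following property. Let $G\in\R^{d'\times d}$ have i.i.d.\ $\mathcal N(0,1/d')$ entries. For every $X$, with probability $0.99$, $\cost_{GX}(\phi)$ and $\cost_X(\phi)$ are within a factor $1+\zeta$ of each other for all $\phi:[n]\to[k]$.
\end{theorem}

\subsection{Privacy Models}

A randomized map is \emph{$(\eps,\delta)$-DP} if, whenever an event has probability $p$ on one input, it has probability at most $e^\eps p+\delta$ after one user's point is changed. We say $\eps$-DP when $\delta=0$. In the \emph{local model}, the whole transcript must be DP. In the \emph{single-message shuffle model}, all users apply the same encoder, and the multiset of their $n$ messages must be DP. In both, privacy must hold for every value of the shared randomness.

Randomized response $\RR_\eps$ on an alphabet of size $m$ returns its input with probability $q=(e^\eps-1)/(e^\eps-1+m)$, and a uniform symbol otherwise. It is $\eps$-DP.

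\subsection{A Bucketized Summation Oracle}

In this section and the next two we fix $s\in[d]$ and $0<\eps\le s+\ln n$; Theorem~\ref{thm:main} uses $s=d$. Put
\[
\nu:=\frac{ne^\eps}{(e^\eps-1)^2}\le\frac n{\eps^2},\qquad t:=\sqrt{s/\nu},\qquad \tau:=\tau(n,s,\eps)=\frac s{\ln(1+t)}.
\]
We have $t\le\sqrt s\,e^{s/2}\le e^s-1$ and $\frac t{1+t}\le\ln(1+t)\le\frac t{\sqrt{1+t}}$. Hence
\begin{equation}\label{eq:tau}
\tau\ge1,\qquad \tau^2\ge(1+t)s\nu,\qquad \tau\le s+\sqrt{s\nu}.
\end{equation}

Assume $\tau\le n$, and let $b:=\lceil\log_2(1+t)\rceil$. Since $t\nu=\sqrt{s\nu}\le\tau\le n$, we have $t\le n/\nu\le e^\eps-1$ and so $2^b\le2e^\eps$. Thus there is a power of two $M\ge1$ with $2e^\eps\le M2^b<4e^\eps$.

Consider a user holding a bucket $z_u$ and a string $\sigma\in\{\pm1\}^b$. The user has a personal, public, pairwise independent uniform hash function $h=(h_1,h_2)$ from buckets to $[M]\times\{\pm1\}$. The user sends
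\[
(\iota,\omega):=\RR_\eps\big(h_1(z_u),\,h_2(z_u)\sigma\big)\in[M]\times\{\pm1\}^b,
\]
which takes at most $2\eps+2$ bits. For any bucket $z$ the decoder can compute
\[
\hat\sigma(z):=q^{-1}\,\one[\iota=h_1(z)]\,h_2(z)\,\omega\in\R^b.
\]

\begin{lemma}\label{lem:oracle}
Let $\pi=1$ if $z=z_u$, and $\pi=1/M$ otherwise.
\begin{enumerate}
\item[(i)] $\E\hat\sigma(z)=\one[z=z_u]\,\sigma$.
\item[(ii)] For fixed vectors $w_1,\dots,w_b$, $\ \E\|\sum_l\hat\sigma(z)_lw_l\|^2\le\pi q^{-2}\big(\|\sum_l\sigma_lw_l\|^2+\sum_l\|w_l\|^2\big)$.
\item[(iii)] $s/b\le\min\{s,\tau\}$, $\ q^{-1}=O(\tau)$, and $q^{-2}(f+n/M)=O(f+\tau^2/s)$ for $0\le f\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The string $\omega$ is $h_2(z_u)\sigma$ if the response is truthful, and is uniform otherwise. This gives (i) and (ii) for $z=z_u$. If $z\ne z_u$, then $h(z)$ is uniform and independent of $(\iota,\omega)$, which gives mean zero and the factor $1/M$.

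For (iii), the first claim follows from the choice of $b$. Next, $q^{-1}\le5e^\eps/(e^\eps-1)$, so $q^{-2}\le25e^\eps\nu/n\le25(1+2\nu/n)$. This is $O(\tau^2)$ by \eqref{eq:tau}. It also gives $q^{-2}f\le25f+50\nu$ and $q^{-2}n/M\le13\cdot2^b\nu$. Finally, $2^b\nu\le2(1+t)\nu\le2\tau^2/s$.
\end{proof}

\section{Grid Trees}\label{sec:tree}

In this section we split the users into large groups that a near-optimal clustering need not cut.

\subsection{Description and Notation}

Let $\xi:=c_0\alpha^2\le0.01$, where $c_0$ is a small absolute constant, and let $C_0$ be a large absolute constant. Take $d'$ and $G$ from Theorem~\ref{thm:mmr} with $\zeta=\sqrt\xi$. Set
\[
B:=2^{d'},\quad A:=k\lceil10/\xi\rceil^{d'},\quad H:=24B^2/\xi,\quad \theta:=C_0AB\tau/\xi^3,\quad \theta_i:=2^i\theta,
\]
as well as $R:=10(\sqrt k+1/\xi)$ and $T:=\lceil\log_2n\rceil$. The numbers $A,B,H,R$ and $\theta/\tau$ are all $k^{O_\alpha(1)}$. If $n<H\theta$ we output the origin, at cost at most $n\le k^{O_\alpha(1)}\tau$. So assume $n\ge H\theta$; in particular $\tau\le n$.

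\para{Cells}
Let $y_u$ be the point of $[-R,R]^{d'}$ nearest to $Gx_u$. This cube is the only cell of level $0$. Each cell of level $i<T$ is partitioned into $B$ children by halving every side. Cells of level $i$ have diameter $\Delta_i:=2^{1-i}R\sqrt{d'}$. User $u$ is \emph{in} cell $z$ if $y_u\in z$, and $f_z$ is the number of users in $z$.

\para{Types}
Shared coins give each user, independently, at most one \emph{type}. For $j=0,1,\dots,T$ in turn, a user still without a type receives type $(j,i)$, where $i\in[T]$, with probability
\[
p_{j,i}:=\frac{\xi}{4(j+1)^2i^2}.
\]
We call $j$ the user's \emph{phase}. A user receives a type with probability at most $\xi$. Types are fixed in advance, so phases involve no interaction.

\para{Counts}
A user of type $(0,i)$ runs the oracle's encoder with $\sigma=(1,\dots,1)$, using as bucket the level-$i$ cell that contains $y_u$. For a cell $z$ of level $i$, the decoder sets
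\[
\tf_z:=p_{0,i}^{-1}\sum_{u\text{ of type }(0,i)}\hat\sigma_u(z)_1 .
\]

\subsection{Basic Properties}

Let $c_1^*,\dots,c_k^*$ be the means of an optimal partition, and let $C':=\{Gc_1^*,\dots,Gc_k^*\}$.

\begin{lemma}\label{lem:proj}
With probability $0.97$, the conclusion of Theorem~\ref{thm:mmr} holds and $\sum_u\|y_u-Gx_u\|^2\le\xi^2\opt$.
\end{lemma}

\begin{proof}
By Markov's inequality, with probability $0.99$ every $\|Gc^*_j\|$ is at most $10\sqrt k$. Let $v_u$ be $x_u$ minus its optimal center. On this event,
\[
\|y_u-Gx_u\|\le(\|Gv_u\|-10/\xi)_+\le\xi\|Gv_u\|^2/40 .
\]
Also $\E\|Gv_u\|^4\le3\|v_u\|^4\le12\|v_u\|^2$, so $\sum_u\|Gv_u\|^4\le1200\opt$ with probability $0.99$.
\end{proof}

\begin{lemma}\label{lem:counts}
Fix $G$. With probability $0.999$, the following holds for every $i\in[T]$ and every cell $z$ of level $i$, where $\bar f_z:=\max\{f_z,\theta_i\}$: we have $|\tf_z-f_z|\le\xi\bar f_z$, and at most $2\xi\bar f_z$ users in $z$ have a type.
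\end{lemma}

\begin{proof}
Let $p=p_{0,i}$. By Lemma~\ref{lem:oracle}, $\tf_z$ has mean $f_z$ and is a sum of independent terms of size $O(\tau/p)$. Their total variance is $O((f_z+\tau^2)/p)=O(\bar f_z\tau/p)$. By Bernstein's inequality the first claim fails with probability at most
\[
2\exp(-\Omega(\xi^2p\bar f_z/\tau))\le2\exp(-\Omega(C_0B\,2^i/i^2))\le2\exp(-\Omega(C_0Bi)).
\]
By Chernoff's bound the second fails with probability at most $e^{-\xi\bar f_z/3}$, which obeys the same bound. Now sum over the $B^i$ cells of level $i$ and over $i$.
\end{proof}

On this event, for a cell $z$ of level $i\ge1$,
\begin{equation}\label{eq:rel}
\tf_z\ge2\theta_i\ \Rightarrow\ f_z\ge\theta_i\text{ and }|\tf_z-f_z|\le\xi f_z,
\qquad\quad \tf_z<2\theta_i\ \Rightarrow\ f_z\le3\theta_i .
\end{equation}

\subsection{Building the Tree}

To \emph{expand} a node is to add all its children to the tree. The procedure \textsc{BuildTree} first expands the root. Then, for $i=1,\dots,T-1$, it considers the level-$i$ nodes with $\tf_z\ge H\theta_i$ and expands the $2A$ of them with largest $\tf_z$, or all of them if there are fewer. Each level thus has at most $2AB$ nodes. A leaf of level $i$ is \emph{heavy} if $\tf_z\ge2\theta_i$, and \emph{light} otherwise.

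The decoder will discard the light leaves. The groups in the next theorem appear only in the analysis. Its proof adapts the charging argument of \cite{CGKM}.

\begin{theorem}\label{thm:tree}
On the events of Lemmas~\ref{lem:proj} and~\ref{lem:counts}, the users can be partitioned into groups $S_z$, one per heavy leaf $z$, such that:
\begin{itemize}
\item $S_z$ contains all users in $z$, and $|S_z|\le(1+\xi)f_z$.
\item Some $\phi:[n]\to[k]$ is constant on each group and has $\cost_X(\phi)\le(1+O(\sqrt\xi))\opt+k^{O_\alpha(1)}\tau$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The groups.} Call a node of level $i$ \emph{big} if $f_z\ge6B\theta_i/\xi$. Big leaves are heavy. An internal node of level $i-1$ has at least $H\theta_{i-1}/2=6B^2\theta_i/\xi$ users, so it has a big child. Applying this to a deepest internal node of a subtree, we see that every internal node has a big leaf below it.

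Attach each light leaf to a big leaf below its parent. Let $S_z$ consist of the users in $z$ and in the leaves attached to $z$. A big leaf of level $i$ receives at most $B$ light leaves from each level $i'\le i$. By \eqref{eq:rel} these hold at most $\sum_{i'\le i}3B\theta_{i'}\le6B\theta_i\le\xi f_z$ users. This proves the first item.

\emph{Leaves hold few users.} Call a cell of level $i$ \emph{near} if it has a point within $\Delta_i/\xi$ of $C'$, and \emph{far} otherwise. Near cells lie in $k$ balls of radius $2\Delta_i/\xi$. A ball of radius $r$ has volume at most $(r\sqrt{2\pi e/d'})^{d'}$, and a cell has volume $(\Delta_i/\sqrt{d'})^{d'}$. So each level has at most $A$ near cells. The far cells of level $i$ together hold at most $F_i:=|\{u:\dist(y_u,C')>\Delta_i/\xi\}|$ users.

Let $z$ be a near leaf of level $i$. If $\tf_z<H\theta_i$, which is always the case for $i=T$, then $f_z\le2H\theta_i$. Otherwise $2A$ nodes with estimates at least $\tf_z$ were expanded. At least $A$ of them are far, and by \eqref{eq:rel} each has at least $f_z/2$ users. Hence $f_z\le2F_i/A$. So the leaves of level $i$ hold $n_i\le3F_i+2AH\theta_i$ users in total.

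Lemma~\ref{lem:proj} gives $\cost_{GX}(C')\le(1+\sqrt\xi)\opt$, and then $\sum_u\dist(y_u,C')^2\le2\opt$. Summing a geometric series for each user,
\[
\sum_i\Delta_i^2F_i\le\tfrac43\xi^2\sum_u\dist(y_u,C')^2\le\tfrac83\xi^2\opt .
\]

\emph{The partition.} For $u\in S_z$ let $o_u$ be the center of the cube $z$. If the leaf containing $y_u$ has level $i$, then $o_u$ lies in the parent of that leaf, so $\|y_u-o_u\|\le2\Delta_i$. Since $\sum_{i\ge1}\Delta_i^2\theta_i\le\Delta_0^2\theta$,
\[
\sum_u\|y_u-o_u\|^2\le4\sum_{i\ge1}\Delta_i^2n_i\le32\xi^2\opt+E,\qquad E:=8AH\Delta_0^2\theta=k^{O_\alpha(1)}\tau .
\]
With Lemma~\ref{lem:proj}, this gives $(\sum_u\|Gx_u-o_u\|^2)^{1/2}\le7\xi\sqrt{\opt}+\sqrt E$. Let $\phi$ send each group to a point of $C'$ nearest to the center of its cube. This point is within $\dist(Gx_u,C')+2\|Gx_u-o_u\|$ of $Gx_u$. By Minkowski's inequality,
\[
\sqrt{\cost_{GX}(\phi)}\le(1+\sqrt\xi+14\xi)\sqrt{\opt}+2\sqrt E .
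\]
Square this using $(a+a')^2\le(1+\sqrt\xi)a^2+2a'^2/\sqrt\xi$, and apply Theorem~\ref{thm:mmr}.
\end{proof}

\section{From Low to High Dimension}\label{sec:lift}

We now estimate the mean of each group in the original space. Let $\rho_j:=2^{-j}/\xi$.

\para{Encoder}
Users without a type send an empty message, and users of phase $0$ act as above. A user of type $(j,i)$ with $j\ge1$ has independent public pairs $(g_1,\varphi_1),\dots,(g_b,\varphi_b)$. Each $g_l\in\{\pm1\}^d$ has $4$-wise independent uniform coordinates, and $\varphi_l$ is independent of $g_l$ and uniform in $\{0,\pi/2\}$. The user privately draws independent signs $\sigma_l$ with
\[
\E[\sigma_l\mid g_l,\varphi_l]=\sin\big(\langle g_l,x_u\rangle/\rho_j+\varphi_l\big).
\]
The user then runs the oracle's encoder on $\sigma$, using as bucket the level-$i$ cell that contains $y_u$.

\para{Decoder}
The decoder is given a subspace $U$ of dimension at most $s$, which the users need not know. It runs \textsc{BuildTree} and processes each heavy leaf $z$, of level $i$, as follows.
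\begin{enumerate}
\item Set $a_0:=0$ and $J:=\min\{T,\lfloor\log_2(\tf_z/\theta)\rfloor\}$.
\item For $j=1,\dots,J$, put $w_{u,l}:=2\rho_j\cos\big(\langle g_{u,l},a_{j-1}\rangle/\rho_j+\varphi_{u,l}\big)\,\Pi_Ug_{u,l}$ and
\[
D_j:=\frac1{\tf_z\,p_{j,i}}\sum_{u\text{ of type }(j,i)}\ \frac1b\sum_{l=1}^b\hat\sigma_u(z)_l\,w_{u,l}.
\]
Project $D_j$ onto the ball of radius $2^{1-j}$ about the origin, and add the result to $a_{j-1}$ to get $a_j$.
\item Set $a_z:=a_J\in U$.
\end{enumerate}
Finally, it runs $\cA$ on the multiset $\mathbf S$ that has $\lfloor\tf_z\rfloor$ copies of each $a_z$, and projects the resulting centers onto $U$.

\smallskip
Let $\Lambda(U)$ be the maximum of $\sum_u\langle\be,x_u\rangle^2$ over unit vectors $\be\perp U$, with $\Lambda(\R^d):=0$.

\begin{theorem}\label{thm:generic}
The encoder is $\eps$-DP. For every $X$ and every fixed $U$ of dimension at most $s$, with probability $0.96$ the output $C$ satisfies
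\[
\cost_X(C)\le\kappa(1+\alpha)\big(\opt+k\Lambda(U)\big)+k^{O_\alpha(1)}\tau(n,s,\eps).
\]
\end{theorem}

For a heavy leaf $z$, write
\[
m_z:=|S_z|,\qquad \mu_z:=\frac1{m_z}\sum_{u\in S_z}\Pi_Ux_u,\qquad v_z:=\frac1{m_z}\sum_{u\in S_z}\|x_u-\mu_z\|^2 .
\]
Since $\sum_{u\in S_z}(x_u-\mu_z)$ is orthogonal to $U$,
\begin{equation}\label{eq:pyth}
\sum_{u\in S_z}\|x_u-c\|^2=m_z\big(v_z+\|\mu_z-c\|^2\big)\qquad\text{for all }c\in U .
\end{equation}
The main step of the proof is the following lemma.

\begin{lemma}\label{lem:means}
Outside an event of probability $0.001$, whenever the events of Lemmas~\ref{lem:proj} and~\ref{lem:counts} hold, every heavy leaf $z$ of level $i$ satisfies
\[
m_z\|a_z-\mu_z\|^2\le10^4\xi\,m_zv_z+2^{1-i}\theta .
\]
\end{lemma}

\begin{proof}
When the counts are accurate, $\tf_z\le2n$. Hence $J\ge i+1$ and $2^J\theta\le\tf_z<2^{J+1}\theta$.

Fix a step $j$. Condition on $G$ and on the identities, types, coins and messages of the users of phases below $j$. This determines the tree, whether the counts are accurate, and $a:=a_{j-1}$. The remaining users are independent, and each has type $(j,i)$ with probability $p_{j,i}$. Let $S'$ be the set of remaining users in $z$.

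\emph{Conditional mean.} Averaging over $\varphi$ turns $2\sin(y+\varphi)\cos(y'+\varphi)$ into $\sin(y-y')$. Therefore $\E[\sigma_{u,l}w_{u,l}]=\psi(x_u-a)$, where
\[
\psi(x):=\E_g\big[\rho_j\sin(\langle g,x\rangle/\rho_j)\,\Pi_Ug\big].
\]
We have $\E gg^\top=I$, $\E\langle g,x\rangle^4\le3\|x\|^4$ and $|\sin y-y|\le y^2/2$. Testing against unit vectors and using Cauchy--Schwarz, we get
\begin{equation}\label{eq:psi}
\|\psi(x)\|\le\rho_j,\qquad \|\psi(x)-\Pi_Ux\|\le\|x\|^2/\rho_j .
\end{equation}
By Lemma~\ref{lem:oracle}(i), the conditional mean of $D_j$ is $\bar D_j:=\tf_z^{-1}\sum_{u\in S'}\psi(x_u-a)$.

\emph{Noise.} Suppose the counts are accurate. The $b$ pairs $(\sigma_{u,l},w_{u,l})$ of a user are independent, and $\E\|w_{u,l}\|^2\le4\rho_j^2s$. By Lemma~\ref{lem:oracle}(ii) and (iii), \eqref{eq:psi}, and $f_z\ge\tau$,
\[
\E\|D_j-\bar D_j\|^2\le\frac{\rho_j^2(1+8s/b)}{\tf_z^2\,p_{j,i}}\cdot\frac{f_z+n/M}{q^2}
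=O\Big(\frac{\rho_j^2(f_z\tau+\tau^2)}{\tf_z^2\,p_{j,i}}\Big)
=O\Big(4^{-j}\,\frac{J^4\tau}{\xi^3\,2^J\theta}\Big).
\]
By Chebyshev's inequality, the bound
\begin{equation}\label{eq:noise}
\|D_j-\bar D_j\|\le2^{-j}/2
\end{equation}
fails with probability $O(J^42^{-J}/(C_0AB))$. Summing over $j\le J$ gives $O(2^{-i/2}/(C_0AB))$. Each level has at most $2AB$ leaves, so the total over all heavy leaves is at most $0.001$. From now on assume \eqref{eq:noise} and both earlier events. The rest of the proof is deterministic.

\emph{Bias.} Write $m,\mu,v$ for $m_z,\mu_z,v_z$. By Lemma~\ref{lem:counts} and Theorem~\ref{thm:tree},
\[
|S_z\setminus S'|\le3\xi m,\qquad \big||S'|/\tf_z-1\big|\le3\xi,\qquad m\le2\tf_z .
\]
We use the fact, standard in robust statistics \cite{SCV}, that deleting few points barely moves a mean. Namely,
\[
\sum_{u\in S'}\Pi_U(x_u-a)=|S'|(\mu-a)-\sum_{u\in S_z\setminus S'}\Pi_U(x_u-\mu),
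\]
and by Cauchy--Schwarz the last sum has norm at most $m\sqrt{3\xi v}$. Together with \eqref{eq:pyth} and \eqref{eq:psi},
\begin{equation}\label{eq:bias}
\|\bar D_j-(\mu-a)\|\le3\xi\|\mu-a\|+4\sqrt{\xi v}+2\big(v+\|\mu-a\|^2\big)/\rho_j .
\end{equation}

\emph{Convergence.} Call step $j$ \emph{coarse} if $16\sqrt{\xi v}\le2^{-j}$. The coarse steps come first. We claim that $\|a_j-\mu\|\le2^{-j}$ for $j=0$ and after every coarse step $j$. For $j=0$ this holds because $\|\mu\|\le1$. In a coarse step, $\|\mu-a\|\le2^{1-j}$ by induction, so the right side of \eqref{eq:bias} is at most
\[
\big(6\xi+\tfrac14+\tfrac1{128}+8\xi\big)2^{-j}\le2^{-j}/2 .
\]
By \eqref{eq:noise}, $D_j$ is then within $2^{-j}$ of $\mu-a$. Projecting onto a ball that contains $\mu-a$ preserves this, which proves the claim.

If all steps are coarse, then $\|a_z-\mu\|\le2^{-J}$. Otherwise let $j$ be the first step that is not. Steps $j,j+1,\dots$ move the estimate by at most $4\cdot2^{-j}$ in total, so $\|a_z-\mu\|\le6\cdot2^{-j}<96\sqrt{\xi v}$. The lemma follows, because $m4^{-J}\le4\theta2^{-J}\le2^{1-i}\theta$.
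\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Each user sends at most one output of $\RR_\eps$, which gives privacy. Assume the conclusions of Lemmas~\ref{lem:proj}, \ref{lem:counts} and~\ref{lem:means}. If $\cA$ is randomized, repeat it so that it fails with probability at most $0.001$. The total failure probability is below $0.04$.

Let $W:=\sum_zm_zv_z$ and $\Phi(C):=\sum_zm_z\dist(\mu_z,C)^2$, with sums over heavy leaves. By \eqref{eq:pyth}, $\cost_X(C)\le W+\Phi(C)$.

Take $\phi$ from Theorem~\ref{thm:tree}, and let $C^\circ$ consist of the projections onto $U$ of the means of its parts. For a part $P$ with mean $\bar x$, projecting adds $|P|\,\|\bar x-\Pi_U\bar x\|^2$ to the cost. By Cauchy--Schwarz in the direction of $\bar x-\Pi_U\bar x$, this is at most $\Lambda(U)$. As $\phi$ is constant on groups, \eqref{eq:pyth} gives
\begin{equation}\label{eq:ref}
W+\Phi(C^\circ)\le\cost_X(\phi)+k\Lambda(U).
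\end{equation}

By Lemma~\ref{lem:means}, $L^2:=\sum_zm_z\|a_z-\mu_z\|^2\le10^4\xi W+4AB\theta$. Every ratio $\lfloor\tf_z\rfloor/m_z$ lies in $[1-3\xi,1+\xi]$. Also $\cost_{\mathbf S}(C)\le\kappa\cost_{\mathbf S}(C^\circ)$, since $\mathbf S\subseteq U$ and so projecting the centers does not hurt. Two applications of Minkowski's inequality give
\[
\sqrt{\Phi(C)}\le L+\sqrt{\kappa(1+5\xi)}\,\big(\sqrt{\Phi(C^\circ)}+L\big).
\]
Squaring, $\Phi(C)\le\kappa(1+O(\sqrt\xi))\Phi(C^\circ)+O(L^2/\sqrt\xi)$. Hence
\[
\cost_X(C)\le\kappa\big(1+O(\sqrt\xi)\big)\big(W+\Phi(C^\circ)\big)+O(AB\theta/\sqrt\xi).
\]
Now apply \eqref{eq:ref} and Theorem~\ref{thm:tree}, and take $c_0$ small enough.
\end{proof}

\subsection{Approximation Algorithm for Local DP}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:generic} with $s=d$ and $U=\R^d$. The tree has $O(ABT)=O(n\log n)$ nodes, and each message has at most $2\eps+2=O(d+\log n)$ bits. Each $\tf_z$ is polynomially bounded by Lemma~\ref{lem:oracle}(iii). So the running time is polynomial.
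\end{proof}

\section{The Leading Term in High Dimension}\label{sec:pca}

To prove Theorem~\ref{thm:highdim}, we find in the same round a subspace $U$ whose dimension does not depend on $d$ and for which $\Lambda(U)$ is small. That $k$-means can be solved in a principal subspace is well known \cite{FSS,CEMMP}. We need a standard matrix bound.

\begin{lemma}\label{lem:matrix}
Let $Y_1,\dots,Y_n$ be independent symmetric $d\times d$ random matrices. Suppose $\sum_u\E|\be^\top Y_u\be|^l\le P\,l!\,\varsigma^l$ for all unit vectors $\be$ and integers $l\ge2$. Then with probability $0.99$, $\|\sum_u(Y_u-\E Y_u)\|=O(\varsigma(\sqrt{Pd}+d))$.
\end{lemma}

\begin{proof}
Apply Bernstein's inequality at each point of a $1/4$-net of the sphere of size at most $9^d$. The operator norm is at most twice the largest absolute value of the quadratic form on the net.
\end{proof}

We also use a version of the sign randomizer of \cite{DJW}. Each user has a public matrix $N\in\R^{d\times d}$ of i.i.d.\ standard Gaussians. The user's \emph{covariance bit} $\sigma\in\{\pm1\}$ has conditional mean $\|x\|^2\operatorname{sign}(x^\top Nx)$. With $\bar N:=\sqrt{\pi/8}\,(N+N^\top)$ we have $\E[\sigma\bar N]=xx^\top$. For a unit vector $\be$, $\be^\top\bar N\be$ is Gaussian with variance $\pi/2$.

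\begin{proof}[Proof of Theorem~\ref{thm:highdim}]
Users run several encoders in parallel with independent coins, so the privacy budgets add up. The subspace $U$ will be independent of the coins of the last encoder, as Theorem~\ref{thm:generic} requires. We prove ratio $\kappa(1+\alpha)^2$, which suffices after rescaling $\alpha$. Eigenvalues $\lambda_1,\lambda_2,\dots$ are listed in decreasing order.

\para{Case I: $\eps\le1$}
We may assume $d\le n$, since otherwise the origin is good enough. Each user sends $\omega=\RR_{\eps/2}(\sigma)$ for the covariance bit $\sigma$. The user also runs the encoder of Theorem~\ref{thm:generic} with budget $\eps/2$ and $s=\min\{d,k+\lceil k/\alpha\rceil\}$.

Let $\Sigma:=\sum_ux_ux_u^\top$ and $\hat\Sigma:=\coth(\eps/4)\sum_u\omega_u\bar N_u$. By Lemma~\ref{lem:matrix}, $\|\hat\Sigma-\Sigma\|\le\Gamma=O(\sqrt{nd}/\eps)$. Let $U$ be spanned by the top $s$ eigenvectors of $\hat\Sigma$. If $s=d$ then $\Lambda(U)=0$. Otherwise Weyl's inequality gives $\Lambda(U)\le\lambda_{s+1}(\Sigma)+2\Gamma$. The optimal centers span at most $k$ dimensions, so
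\[
\opt\ge\sum_{l>k}\lambda_l(\Sigma)\ge(k/\alpha)\,\lambda_{s+1}(\Sigma).
\]
Hence $k\Lambda(U)\le\alpha\opt+2k\Gamma$. Finally, $\tau(n,s,\eps/2)\le3s\sqrt n/\eps$ by \eqref{eq:tau}.

\para{Case II: $\eps\ge1$}
If $\eps\le3+\ln(12k+1)$, use Case I with budget $1$. Otherwise the difficulty is that the covariance bits of all $n$ users carry noise of order $\sqrt{nd}$, however large $\eps$ is. We therefore filter out the users close to a rough solution, and measure them at a finer scale. Put $\bar n:=ne^{-\eps}$ and $r^2:=e^{-\eps/2}/k$. Each user sends four reports.

\emph{Report 1} is that of Theorem~\ref{thm:main}, with budget $1$. By \eqref{eq:tau} it yields centers $C_1$ with
\[
Z:=\cost_X(C_1)\le K_1(\opt+\sqrt{nd}+d),\qquad K_1=k^{O_\alpha(1)} .
\]
We condition on $C_1$ from now on.

\emph{Report 2} is a sign $\omega'$ with conditional mean $\tanh(1/2)\cos(\langle g,x\rangle/r+\varphi)$, which has budget $1$. Here $g\sim\mathcal N(0,I)$ and the uniform $\varphi\in\{0,\pi/2\}$ are the user's public coins. The decoder forms
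\[
Y':=2r^2\coth(1/2)\,\omega'\sum_{c\in C_1}\cos(\langle g,c\rangle/r+\varphi)\,(I-gg^\top).
\]
Average over $\varphi$ and use $\E[\cos\langle g,y\rangle\,(I-gg^\top)]=e^{-\|y\|^2/2}yy^\top$ to get
\[
\E Y'=\sum_{c\in C_1}e^{-\|x-c\|^2/(2r^2)}(x-c)(x-c)^\top .
\]
Lemma~\ref{lem:matrix} applies with $P=n$ and $\varsigma=O(kr^2)$, and gives error $O(\sqrt{\bar nd}+d)$.

\emph{Report 3} uses a locality-sensitive hash in the style of \cite{DIIM},
\[
h(x):=\lfloor6k(\langle g',x\rangle/r+\upsilon)\rfloor\bmod6k,
\]
where $g'\sim\mathcal N(0,I)$ and the uniform $\upsilon\in[0,1]$ are the user's public coins. The report is $(\iota,\omega):=\RR_{\eps-3}(h(x),\sigma)$, with $\sigma$ the covariance bit. It is truthful with probability $q'\ge1/2$, and $1-q'=O(ke^{-\eps})$. The decoder forms
\[
Y'':=\one[\iota\notin h(C_1)]\,\omega\bar N/q',\qquad\text{so that}\qquad \E Y''=\Pr[h(x)\notin h(C_1)]\,xx^\top .
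\]
We always have $\Pr[h(x)\ne h(c)]\le6k\|x-c\|/r$. The indicator is independent of $N$. So Lemma~\ref{lem:matrix} applies with $\varsigma=O(1)$ and
\[
P=O(k\bar n)+\frac{6k}r\sum_u\dist(x_u,C_1)\le O(k\bar n)+\frac{6k\sqrt{nZ}}r=O(k\bar n+k^2e^{3\eps/2}Z).
\]

If $h(x)=h(c)$, then $\langle g',x-c\rangle/r$ is within $1/(6k)$ of an integer. A Gaussian of variance at least $1$ has density at most $3/2$ modulo $1$. Hence $\Pr[h(x)=h(c)]\le1/(2k)$ when $\|x-c\|\ge r$. It follows that $\Pr[h(x)\notin h(C_1)]\ge1/2$ when $\dist(x,C_1)\ge r$.

Let $V$ be the orthogonal complement of the span of $C_1$. Let $\hat\Sigma:=\Pi_V\sum_u(Y'_u+Y''_u)\Pi_V$, viewed as an operator on $V$. Since $\Pi_V(x-c)=\Pi_Vx$ for $c\in C_1$, its mean is
\[
\Sigma':=\sum_u\chi_u(\Pi_Vx_u)(\Pi_Vx_u)^\top\qquad\text{with}\qquad\tfrac12\le\chi_u\le k+1 .
\]
The lower bound on $\chi_u$ comes from Report 2 if $\dist(x_u,C_1)<r$, and from Report 3 otherwise. Thus $\operatorname{tr}\Sigma'\le(k+1)Z$, and
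\[
\|\hat\Sigma-\Sigma'\|\le\Gamma=O\big(\sqrt{k\bar nd}+ke^{3\eps/4}\sqrt{Zd}+d\big).
\]
Set $\zeta:=\alpha e^{-\eps/2}/K_1$ and $s':=\lceil4k(k+1)/\zeta\rceil$. Let $U$ be spanned by $C_1$ and the top $s'$ eigenvectors of $\hat\Sigma$, with $U=\R^d$ if $\dim V\le s'$. Either $\Lambda(U)=0$, or Weyl's inequality gives $\Lambda(U)\le2(\lambda_{s'+1}(\Sigma')+2\Gamma)\le2(k+1)Z/s'+4\Gamma$. By the AM--GM inequality,
\[
k\Lambda(U)\le\zeta Z+O\big(k^{3/2}\sqrt{\bar nd}+k^4e^{3\eps/2}d/\zeta\big)\le\alpha\opt+O\big(k^{3/2}\sqrt{\bar nd}\big)+k^{O_\alpha(1)}e^{2\eps}d .
\]

\emph{Report 4} is that of Theorem~\ref{thm:generic}, with budget $1$ and $s=\min\{d,k+s'\}$. We decode it with $U$, and note that $\tau(n,s,1)\le2s\sqrt n\le k^{O_\alpha(1)}e^{\eps/2}\sqrt n$. The failure probabilities sum to at most $0.1$.
\end{proof}

\begin{remark}\label{rem:two}
With a second round, $C_1$ can be announced before Report 3. For $\eps\ge5$, replace $h(x)$ by $\one[\dist(x,C_1)\ge r]$. Then $1-q'=O(e^{-\eps})$ and $P=O(\bar n)+Z/r^2$, so the leading term becomes $O(k\sqrt{nd/e^\eps})$. For $1\le\eps\le5$, Case I with budget $1$ already gives this. By Theorem~\ref{thm:lb} it is optimal.
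\end{remark}

\section{Lower Bounds}\label{sec:lb}

In both proofs the input is random and the argument applies to each value of the shared randomness, which we therefore fix. Information is measured in nats. We write probabilities of messages as if they were discrete; the same formulas hold for densities.

\subsection{Any Number of Rounds}

We plant heavy points, as in \cite{BS}. Let $1\le m\le n/(2k)$ and $p:=m/n$. Draw $c_1,\dots,c_{k-1}$ independently and uniformly from the unit ball. Each user independently holds $c_j$ with probability $p$ for each $j$, and holds the origin otherwise. Thus $\opt=0$.

\begin{lemma}\label{lem:fano}
If the output $C$ satisfies $I(c_j;C)\le4d$ for all $j$, then $\cost_X(C)=\Omega(k^{1-2/d}m)$ with probability at least $1/4$.
\end{lemma}

\begin{proof}
Let $r:=2^{-80}k^{-1/d}$. A uniform point independent of $C$ is within $r$ of $C$ with probability at most $kr^d=2^{-80d}$. By Fano's inequality,
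\[
\Pr[\dist(c_j,C)\le r]\le\frac{4d+\ln2}{80d\ln2}\le0.1 .
\]
The median of a binomial is at least the floor of its mean, so with probability at least $1/2$ at least $m/2$ users hold $c_j$. So with probability at least $0.4$ the users at $c_j$ pay at least $mr^2/2$ in total. By Markov's inequality, with probability at least $1/4$ this happens for at least a fifth of all $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Define $\nu,t,\tau$ with $s=d$, and take $m=\min\{\tau,n/(2k)\}$. Fix $j$ and the planted points. Let $Q$ be the law of the transcript. Let $Q^*$ be its law given that no user holds $c_j$; this does not depend on $c_j$. Let $Q_{u,1}$ and $Q_{u,0}$ be its laws given that user $u$ does, or does not, hold $c_j$. Put $L_u:=Q_{u,1}/Q_{u,0}$.

As in \cite{DR}, we use that the probability of a transcript is a product of $n$ factors, the $u$th depending only on $x_u$. Since the inputs are independent, $Q/Q^*=\prod_u(1-p+pL_u)$. Moreover $Q=(1-p)Q_{u,0}+pQ_{u,1}$. The mean of $L_u$ is $1$ under $Q_{u,0}$, and $1+\Var_{Q_{u,0}}L_u$ under $Q_{u,1}$. Jensen's inequality on each component gives
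\begin{equation}\label{eq:kl}
\mathrm{KL}(Q\|Q^*)=\sum_u\E_Q\ln(1-p+pL_u)\le\sum_up\ln\big(1+p\Var_{Q_{u,0}}L_u\big).
\end{equation}
Privacy gives $L_u\in[e^{-\eps},e^\eps]$, so the variance is at most $(e^\eps-1)(1-e^{-\eps})=n/\nu$. By \eqref{eq:tau}, $1+\tau/\nu\le(1+t)^2$. Hence
\[
I(c_j;C)\le I(c_j;\text{transcript}\mid c_{-j})\le m\ln(1+m/\nu)\le2\tau\ln(1+t)=2d .
\]
The algorithm succeeds with probability $0.9$, so Lemma~\ref{lem:fano} gives $\eta=\Omega(k^{1-2/d}m)$.
\end{proof}

\subsection{One Round}

Here we hide noisy clusters behind background points that the encoders do not know. Hypercontractivity enters as it does in lower bounds for locality-sensitive hashing \cite{MNP,AR}.

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
Let $\lambda:=\sqrt{(1-\beta)/(1+\beta)}$. The assumption on $\beta$ says that $\zeta:=1-\gamma(1-\lambda^2)>0$. For a small constant $c_*=c_*(\zeta)>0$, put
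\[
k':=\lfloor k/2\rfloor,\qquad m:=c_*\min\{k,e^\eps\}^{\beta/2}\sqrt{nd/e^\eps},\qquad p:=m/n .
\]
As $n/d$ is large, $k'p\le1/2$. Draw $c_1,\dots,c_{k'},w_1,\dots,w_{k'}$ independently and uniformly from the cube $\{\pm d^{-1/2}\}^d$. Each user independently gets label $j$ with probability $p$, for each $j\in[k']$. A user with label $j$ holds $c_j$ with each sign flipped independently with probability $(1-\lambda)/2$. An unlabeled user holds a uniformly chosen $w_l$.

\emph{Information in one message.} Fix a user. Let $\bar Q$ be the law of the user's message $Y$ on a uniform point of the cube, and let $f_y(x):=\Pr[Y=y\mid x]/\bar Q(y)$. Then $\E_xf_y=1$. With $L:=\max f_y$, privacy gives $L\le e^\eps$ and $\min f_y\ge Le^{-\eps}$. Let $\mathsf T_\lambda$ be the noise operator and $\bar f_y:=\frac1{k'}\sum_lf_y(w_l)$. Given all the $c$'s and $w$'s, message $y$ has probability
\[
\bar Q(y)\Big(p\sum_{j'}\mathsf T_\lambda f_y(c_{j'})+(1-k'p)\bar f_y\Big).
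\]
Compare this law with its average over $c_j$, and bound KL divergence by $\chi^2$ divergence:
\[
I(c_j;Y\mid c_{-j},w)\le2p^2\,\E_{y\sim\bar Q}\Big[\|\mathsf T_\lambda f_y\|_2^2\cdot\E_w[1/\bar f_y]\Big].
\]
The hypercontractive inequality \cite{OD} gives
\[
\|\mathsf T_\lambda f_y\|_2^2\le\|f_y\|_{1+\lambda^2}^2\le L^{2\lambda^2/(1+\lambda^2)}=L^{1-\beta}.
\]
Chernoff's bound gives $\Pr_w[\bar f_y<1/2]\le e^{-k'/(8L)}\le(8L/k')^\beta$. Hence $\E_w[1/\bar f_y]\le2+(e^\eps/L)(8L/k')^\beta$. Multiplying,
\[
I(c_j;Y\mid c_{-j},w)\le2p^2\big(2e^{(1-\beta)\eps}+e^\eps(8/k')^\beta\big)=O(c_*^2d/n).
\]

\emph{Cost of a labeled user.} Condition on user $u$ having label $j$, so that $x_u$ is uniform on the cube. The other messages $Y_{-u}$ are independent given the $c$'s and $w$'s, and they are independent of $x_u$ given $c_j$. The message of $u$ adds at most $\eps$ to the information. Therefore
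\[
I(x_u;C)\le I(c_j;Y_{-u}\mid c_{-j},w)+\eps\le O(c_*^2d)+\eps .
\]
Let $F_u:=\max_{c\in C}\langle x_u,c/\|c\|\rangle^2$, where $c=0$ contributes $0$. Then $\dist(x_u,C)^2\ge1-F_u$. For a fixed unit vector $\be$ and uniform $x$, $\E\exp(d\langle x,\be\rangle^2/4)\le\sqrt2$. By the Donsker--Varadhan inequality,
\[
\E F_u\le\frac4d\big(I(x_u;C)+\ln(2k)\big)\le\frac\zeta{40},
\]
provided $c_*$ is small and $d$ is large.

\emph{Conclusion.} By Markov's inequality, with probability $0.9$ the sum of $F_u$ over labeled users is at most $\zeta k'm/4$. The centers $\lambda c_j$ and $w_l$ cost a labeled user at most $1-\lambda^2$ in expectation, and cost the other users nothing. Since $m$ is large, Chebyshev's inequality shows that with probability $0.9$ there are at least $(1-\zeta/4)k'm$ labeled users and $\gamma\opt\le(1-3\zeta/4)k'm$. So with probability $0.8$, $\cost_X(C)-\gamma\opt\ge\zeta k'm/4$. Hence $\eta\ge\zeta k'm/4$.
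\end{proof}

\section{Conclusions and Open Questions}\label{sec:conc}

For fixed $k$ and $\alpha$, the additive error of locally private $k$-means is $\Theta(\min\{n,\tau(n,d,\eps)\})$, and one round attains it. For large $\eps$, interaction still improves the dependence on $k$.

Several questions about that dependence remain. We have not reduced the exponent hidden in $k^{O_\alpha(1)}$. For a fixed ratio $\gamma>1$, is the exponent $1+1/(4\gamma-2)$ suggested by Theorem~\ref{thm:lb1} the right one? Can the factor $e^{2\eps}$ be removed from the lower-order term of Theorem~\ref{thm:highdim}? It would also be interesting to know how many shuffled messages are needed to bring the error from about $d/\log d$ down to about $\sqrt d$.

\appendix

\section{Shuffle Model}

We use privacy amplification by shuffling.

\begin{theorem}[{\cite[Theorem 3.1]{FMT}}]\label{thm:fmt}
Suppose $n$ users apply the same $\eps_0$-DP encoder, where $e^{\eps_0}\le n/(16\ln(2/\delta))$. Then the shuffled messages are $(\eps',\delta)$-DP with
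\[
\eps'=\ln\Big(1+\frac{e^{\eps_0}-1}{e^{\eps_0}+1}\Big(8\sqrt{e^{\eps_0}\ln(4/\delta)/n}+8e^{\eps_0}/n\Big)\Big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:shuffle}]
\emph{Upper bound.} Choose $\eps_0>0$ so that $\nu:=ne^{\eps_0}/(e^{\eps_0}-1)^2$ equals $256\ln(4/\delta)/\eps^2$. Then
\[
e^{\eps_0}\le n/\nu+2\le n/(16\ln(4/\delta)),
\]
so Theorems~\ref{thm:main} and~\ref{thm:fmt} both apply. Run the algorithm of Theorem~\ref{thm:main} with budget $\eps_0$, sharing only $G$. Each user draws the type, the hash function and the pairs $(g_l,\varphi_l)$ privately, and includes them in the message. These coins do not depend on the input, so all users run the same $\eps_0$-DP encoder. The decoder only forms sums over messages, so shuffling does not affect it.

Since $e^{\eps_0}\le n$, Theorem~\ref{thm:fmt} gives
\[
\eps'\le16\,\frac{e^{\eps_0}-1}{e^{\eps_0}}\sqrt{\frac{e^{\eps_0}\ln(4/\delta)}n}=16\sqrt{\frac{\ln(4/\delta)}\nu}=\eps .
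\]
By concavity of the logarithm,
\[
\tau(n,d,\eps_0)=\frac d{\ln(1+\sqrt{d/\nu})}\le\frac{16d}{\ln\big(1+\eps\sqrt{d/\ln(4/\delta)}\big)} .
\]
The hash function takes $O(d'T+\log M)$ bits, and each of the $b$ vectors $g_l$ takes $O(\log(2d))$ bits. As $d'$, $T$, $b$ and $\log M$ are all $O(\log n)$, a message has $O(\log^2(nd))$ bits.

\emph{Lower bound.} Fix the shared randomness, and let $R_x$ be the law of the message on input $x$. Following \cite{CSUZZ}, compare the inputs $(x,0,\dots,0)$ and $(0,\dots,0)$ on the event that some message lies in a set $F$. This gives $R_x(F)\le3nR_0(F)+\delta$. So the measure $\min\{R_x,3nR_0\}$ has total mass $1-\delta_x$ for some $\delta_x\le\delta$. Define
\[
R'_x:=\min\{R_x,3nR_0\}+\delta_xR_0 .
\]
Then $R'_0=R_0$ and $R'_x\le4nR_0$. Replacing $R$ by $R'$ lowers the success probability by at most $n\delta\le0.01$.

Use $R'$ on the instance of Lemma~\ref{lem:fano} with $m=\min\{d/\ln(2d),\,n/(2k)\}\ge1$, and reveal the messages unshuffled. A user who does not hold $c_j$ holds the origin with probability at least $1/2$. Hence $L_u\le8n$ in \eqref{eq:kl}, and so $\Var_{Q_{u,0}}L_u\le8n$. This gives $I(c_j;C)\le m\ln(1+8m)\le4d$, and Lemma~\ref{lem:fano} completes the proof.
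\end{proof}

\end{document}
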